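# An Impossibility Theorem for Small-Step Actor-Critic Self-Play without Counterfactual Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) weights each advantage by the reaching probability of the opponent and chance. Scalable actor-critic methods, such as Actor-Critic Hedge (ACH), use on-policy weights or no weights instead, and rely on entropy regularization, optimism or a moving reference policy to stabilize the current policy. We prove that no local update rule in a broad class makes this safe. The class consists of smooth, time-invariant tabular learners with any finite-dimensional stable memory that treat the actions alike and satisfy a nondegeneracy condition. For each such learner there is a constant $c>0$ such that, at every sufficiently small constant step size and regularization coefficient, exact self-play fails in one of two ways. Either the equilibrium of matching pennies is unstable, or there is a 2-player zero-sum game with four information sets in which the current policy, started at or near uniform play, has exploitability at least $c$ forever. In that game the average policy does not converge to equilibrium either. The game depends on the hyper-parameters, but $c$ does not. With counterfactual weights, one learner from the same class solves all of these games.

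## 1 Introduction

CFR (Zinkevich et al., 2008) solves a 2-player zero-sum Imperfect-Information Game (IIG) by running a separate learner at each information set (infoset). Estimating its counterfactual values from trajectories requires a division by the player's own reaching probability, which is very noisy in long games. Fu et al. (2022) omit this division in ACH. They show that the result is a weighted form of CFR, and their exploitability bound has a term that does not vanish when the weights vary. In practice they sample on-policy, add an entropy loss and deploy the current policy. Magnetic Mirror Descent (MMD) in behavioral form drops the weights altogether (Sokota et al., 2023). Such methods perform very well empirically (Rudolph et al., 2025).

This raises a basic design question: can a sufficiently good local update rule compensate for the missing counterfactual weights? A counterexample to one algorithm cannot settle it, because a better rule might exist. Linearization cannot settle it either. At a fully mixed Nash Equilibrium (NE), the different weightings amount to constant changes of the local step sizes.

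We answer the question negatively for smooth learners with small constant hyper-parameters. Our contributions are as follows.

- We define *regular learners*. They include the expected tabular updates of ACH, Advantage Actor-Critic (A2C) and MMD, as well as optimistic and moving-magnet rules.
- We prove that a regular learner with on-policy or unweighted advantages is either unstable in matching pennies or trapped away from the unique NE of a four-infoset game. The trap contains a neighborhood of the uniform initialization. The exploitability of the current policy does not shrink with the step size or the regularization.
- We show that the weights are responsible. A regular learner converges in the same games once it receives counterfactual values.

## 2 Notations and Background

### 2.1 Imperfect-Information Games and Weighted Advantages

We consider finite 2-player zero-sum games with perfect recall. The payoff is $u$ for player 0 and $-u$ for player 1. The exploitability of a policy profile $\pi$ is
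$$\epsilon(\pi)=\tfrac12\big[\max_{\pi_0'}u(\pi_0',\pi_1)-\min_{\pi_1'}u(\pi_0,\pi_1')\big].$$
The probability of reaching an infoset $s$ of player $p$ factors as $f^\pi(s)=f^\pi_p(s)f^\pi_{-p}(s)$, where $f^\pi_{-p}$ includes chance. The advantage is $A^\pi(s,a)$. The average policy $\bar\pi_T$ is the one used in CFR, whose sequence form is the time average of the sequence forms.

All infosets in this paper have two actions, $+$ and $-$, and we write $X_s=\pi(+|s)-\pi(-|s)$. The *signal* at $s$ is
$$q_s(\pi)=\tfrac12\,w_s(\pi)\,[A^\pi(s,+)-A^\pi(s,-)].$$
It is **counterfactual** if $w_s=f^\pi_{-p}(s)$, **on-policy** if $w_s=f^\pi(s)$, and **plain** if $w_s=1$. The on-policy signal is the derivative of the acting player's payoff with respect to $X_s$. By perfect recall, $q_s$ never depends on $X_s$.

### 2.2 Regular Learners

A learner has a state $\xi=(X,\theta)\in\mathbb R\times\mathbb R^d$, consisting of its policy and its memory. Its update is $(X^+,\theta^+)=\Phi(\xi,g,h)$. Self-play with step size $\eta>0$ and regularization coefficient $\tau\ge0$ runs one copy at each infoset:
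$$\xi_{s,t+1}=\Phi\big(\xi_{s,t},\ \eta\,q_s(\pi_t),\ \eta\tau\,w_s(\pi_t)\big).\tag{1}$$
The *uniform state* is $\xi_s=0$ for all $s$.

**Definition 1.** *A learner is regular if $\Phi$ is $C^\infty$ near the origin and the following conditions hold there.*

1. *It rests without input: $\Phi((X,0),0,0)=(X,0)$ and $\Phi(0,0,h)=0$. Its memory is stable: $\partial_\theta\theta^+$ has spectral radius below 1 at the origin.*
2. *Its mobility*
$$\mu(X)=\partial_gX^++\partial_\theta X^+\,(\mathrm{Id}-\partial_\theta\theta^+)^{-1}\,\partial_g\theta^+,$$
*evaluated at $((X,0),0,0)$, is positive and even.*
3. *Under the feedback $g=\ell X$, let $\Lambda(\ell,h)$ be the eigenvalue near 1 of the update linearized at $\xi=0$. Define $\kappa$ and $\nu$ by*
$$\log\Lambda=\mu(0)\ell+\kappa\ell^2-\nu h+O(|\ell|^3+|\ell h|+h^2).\tag{2}$$
*Then $\kappa\neq0$, and $\nu>0$ unless the learner is run with $\tau=0$.*

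The mobility is the drift of the policy per unit of a small constant signal. It is even whenever the two actions are treated alike. The constant $\kappa$ measures anticipation and $\nu$ measures regularization. Nothing is assumed away from the origin.

## 3 The Motivation of the Construction

Both constructions have four infosets, named after their policy variables: $X,x$ for player 0 and $Y,y$ for player 1. Sans-serif letters denote the realized actions in $\{\pm1\}$. The parameters $\rho,a,b$ are small, and $\omega$ is close to 2.

**Game I (on-policy signal).** Player 0 moves at $X$ and, after playing $+$, moves again at $x$. Player 1 does the same at $Y$ and $y$. Neither observes the other. The expected payoff is
$$u=(X-\rho)(Y-\rho)+\omega(Px-a)(Qy-b),\qquad P=\frac{1+X}{1+\rho},\quad Q=\frac{1+Y}{1+\rho}.\tag{3}$$
Substituting the realized actions gives the terminal payoffs.

**Game II (plain signal).** Fix $\lambda\in\{1/8,1/16\}$. Chance selects one of the following branches with probability proportional to its weight. A player who is asked to move observes only the name of the infoset.

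| Weight | Play | Payoff |
|---|---|---|
| 1 | moves at $X$ and $Y$ | $4(\mathsf X-\rho)\mathsf Y$ |
| 1 | moves at $y$ and $X$ | $4a(\mathsf X-\rho)\mathsf y$ |
| 1 | moves at $y$ and $x$ | $4\omega\,\mathsf{xy}$ |
| 1 | a move at $X$, then one at $Y$ with probability $\frac12+4\lambda\mathsf X$ | 0 |
| 2 | a move at $y$, then one at $X$ with probability $\frac12+2b\,\mathsf y$ | 0 |
| 5/2 | a move at $Y$ | 0 |
| 3 | a move at $x$ | 0 |

The reaching probabilities of $X,Y,x,y$ are $\frac8{23}(1+by,\ 1+\lambda X,\ 1,\ 1)$. The plain signals are therefore
$$q_X=\frac{Y+ay}{1+by},\qquad q_Y=-\frac{X-\rho}{1+\lambda X},\qquad q_x=\omega y,\qquad q_y=-\omega x-a(X-\rho).\tag{4}$$

In each game, $u$ is a nondegenerate bilinear form in the deviations of the sequence-form strategies from an interior point. That point is the unique NE. Moreover, $\epsilon(\pi)$ is at least a constant times the sequence-form distance to it.

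Each game couples a large oscillation of $(X,Y)$ to a small oscillation of $(x,y)$ at nearly twice the frequency. With non-counterfactual weights, the coupling adds energy $\Pi(E)$ per period to a large oscillation of energy $E$. We scale the coupling so that this gain equals the loss caused by the learner's damping.

The difficulty is stability. As the hyper-parameters vanish, the dynamics preserve volume, so any restoring effect of the coupling on one oscillation destabilizes the other. We therefore tune the game so that $\Pi'(E)=0$. The learner's own damping then stabilizes the cycle in all transverse directions.

## 4 Theoretical Properties of Regular Learners

**Theorem 1.** *Fix a regular learner and either the on-policy or the plain signal. There are constants $c,\delta_0>0$ such that, whenever $\eta+\tau\le\delta_0$, at least one of the following holds for the update in Equation 1.*

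**(a)** *In matching pennies, $u=XY$, the uniform state is linearly unstable.*

**(b)** *There is a 2-player zero-sum game with perfect recall, four binary infosets, payoffs in $[-1,1]$ and a unique, fully mixed NE, in which every initial state within distance $\eta+\tau$ of the uniform state gives*
$$\epsilon(\pi_t)\ge c\qquad\text{for all }t\ge0.$$
*In addition, $\liminf_{T}\epsilon(\bar\pi_T)$ is at least $c$ for the plain signal and at least $c\sqrt{\eta+\tau}$ for the on-policy signal.*

The game in (b) is Game I or Game II with rescaled payoffs. Only its parameters $a$ and $b$ depend on $(\eta,\tau)$. Since $c$ is independent of $(\eta,\tau)$, the failure is neither a regularization bias nor a discretization error.

The next proposition gives the contrast with counterfactual weights. It concerns optimistic gradient, which is regular.

**Proposition 1.** *Consider a game with binary infosets and a fully mixed NE $\pi^*$. Let $L$ be a Lipschitz constant of the counterfactual signal in the norm $\|v\|^2=\sum_sf^{\pi^*}_p(s)v_s^2$. Optimistic gradient with this signal and $\eta\le1/(4L)$ satisfies $\epsilon(\pi_t)\to0$ from every initial policy.*

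One value of $L$ serves all the games in Theorem 1, because their equilibria are close to uniform. The proofs are in Appendices A–C.

## 5 ACH and Other Practical Learners

Let $X=\tanh z$, where $z$ is half the difference of the two logits. The table lists expected tabular updates with exact advantages. The logit threshold of ACH is inactive near the uniform state.

| Learner | Update | $\kappa$ | $\nu$ |
|---|---|---|---|
| ACH | $z^+=z+g-\frac h2(1-X^2)z$ | $-\frac12$ | $\frac12$ |
| A2C with an entropy loss | $z^+=z+\frac12(1-X^2)(g-hz)$ | $-\frac18$ | $\frac12$ |
| MMD | $z^+=(z+g)/(1+h)$ | $-\frac12$ | $1$ |
| Optimistic Hedge | $z^+=z+2g-\theta,\ \ \theta^+=g$ | $\frac12$ | – |
| Optimistic gradient | $X^+=X+2g-\theta,\ \ \theta^+=g$ | $\frac12$ | – |
| Moving magnet, $0<\beta\le\alpha\le\frac12$ | $z^+=z+g-\alpha(z-\bar z),\ \ \bar z^+=\bar z+\beta(z-\bar z)$ | $>0$ | – |

In the last row, $\theta=z-\bar z$, $\mu(0)=\beta/(\alpha+\beta)$ and $\kappa=\mu(0)^2\big[\frac{\alpha}{\beta(\alpha+\beta)}-\frac12\big]$. Taking $\ell=\pm i\eta$ and $h=\eta\tau$ in Equation 2 excludes alternative (a) in the following cases.

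**Corollary 1.** *For small $\eta+\tau$, alternative (b) holds for the first three learners whenever $\tau\ge2\eta$. It holds for the last three, with $\tau=0$, at every small step size.*

Appendix A.3 extends Theorem 1 in two ways. The entropy of later decisions may be included in the returns. With the on-policy signal, deeper infosets may also learn faster by any fixed factor.

## 6 Related Work

Hart & Mas-Colell (2003) proved that uncoupled dynamics without auxiliary states cannot converge in all general-sum games. Their obstruction is linear instability, which anticipation can overcome (Shamma & Arslan, 2005). We ask their question for the infosets of a zero-sum game. We allow auxiliary states, and our obstruction is nonlinear.

The closest negative results are those of Letcher (2021) and Hsieh et al. (2021), who exhibit nonconvex min-max problems that defeat broad families of algorithms. Our games are finite, have perfect recall and are solved by CFR. Their limiting flows also preserve volume, as in Flokas et al. (2020). These flows thus have no attracting interior cycle that an algorithm could inherit.

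On the positive side, Perolat et al. (2021) obtain last-iterate convergence from counterfactual values and a reward transformation. Sullins & Kash (2026) use a full-reach equilibrium to analyze a predictive CFR variant. Proposition 1 combines that kind of assumption with the argument of Popov (1980), and we claim no new technique for it.

Liu et al. (2025) prove best-iterate convergence to a regularized equilibrium for all three signals. Their step sizes increase with depth, with ratios tied to the game and to $\tau$. Kalogiannis & Farina (2025) prove convergence of regularized policy gradient with alternating updates and separately tuned step sizes. These methods are outside Equation 1. Moving magnets are studied empirically by Sokota et al. (2023) and Maidment et al. (2026).

Our proof uses center manifolds (Carr, 1981) and averaging (Sanders et al., 2007).

## 7 Conclusions

We showed that no regular learner with small constant hyper-parameters solves all zero-sum IIGs stably from on-policy or plain advantages, while counterfactual weights suffice in the same games. A general guarantee for methods such as ACH must therefore use something beyond a better smooth local update. Candidates include corrected weights, schedules and time-scale separation.

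The theorem concerns exact tabular updates. It does not cover sampling noise, annealing or nonsmooth rules such as regret matching. We have not estimated $c$, which may be small.

## A Proof for Theorem 1

### A.1 Reduction to a Perturbed Flow

Write $\delta=\eta+\tau$. Multiplying all payoffs by a constant $C$ is equivalent to replacing $(\eta,\tau)$ by $(C\eta,\tau/C)$. This changes $\delta$ and the exploitability only by constant factors.

Assume that (a) fails. In matching pennies the linearized update has eigenvalues $\Lambda(\pm i\eta,\eta\tau)$, so Equation 2 gives $\kappa\eta+\nu\tau\ge-O(\delta^2)$. If $\kappa<0$, this forces $\tau$ to be at least a constant times $\delta$.

Multiply the payoffs of Section 3 by a small constant, so that they lie in $[-1,1]$. Absorb this constant and $\mu(0)$ into $(\eta,\tau)$. For either sign of $\kappa$, we may then work with Equations 3 and 4 and assume that $\mu(0)=1$ and
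$$\kappa\eta\,\Omega^2+\nu\tau w\ge2\gamma\delta\qquad\text{for all }\Omega\in[1,3],\ w\in[\tfrac13,1].\tag{5}$$
Here $\gamma>0$ depends only on the learner.

Define coordinates $z_s$ by $X_s=\varphi(z_s)$, where $\varphi'=\mu\circ\varphi$ and $\varphi(0)=0$. The function $\varphi$ is odd, so
$$\varphi(z)=z+mz^3+O(z^5)$$
for some real $m$.

**Lemma 1.** *Suppose self-play starts within $O(\delta)$ of the uniform state. While it stays in a fixed neighborhood of that state, each step in $z$ differs by $O(\eta\delta^2+\delta\varrho^t)$, with $\varrho<1$, from the time-$\eta$ map of*
$$\dot z=q+\delta D,\qquad \delta D_s=\eta\big[\alpha_1(z_s)\,\nabla q_s\!\cdot q+\alpha_2(z_s)\,q_s^2\big]-\tau w_s\,\alpha_3(z_s).\tag{6}$$
*The smooth functions $\alpha_i$ depend only on the learner. They satisfy $\alpha_1(0)=\kappa$, $\alpha_3(0)=0$ and $\alpha_3'(0)=\nu$.*

*Proof.* Treat $\eta$, $\eta\tau$ and $(\rho,\omega,a,b)$ as parameters. The center manifold theorem (Carr, 1981) gives a locally invariant graph $\theta=\Theta(z)$ of any prescribed finite smoothness, jointly in the parameters. The distance to this graph contracts geometrically. The graph is $\theta=0$ when $\eta=\eta\tau=0$, so the distance at step $t$ is $O(\delta\varrho^t)$.

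The invariance equation at $s$ says that $\Theta_s(z^+)$ is the memory produced by $\Phi$ from $\Theta_s(z)$. Match Taylor coefficients in $(\eta,\eta\tau)$, inverting $\mathrm{Id}-\partial_\theta\theta^+$ at each order. Up to factors depending only on $z_s$, the coefficient of $\eta$ is $q_s$ and that of $\eta\tau$ is $w_s$. The coefficient of $\eta^2$ is a combination of $q_s^2$ and $\nabla q_s\cdot q$.

The same then holds for $z_s^+-z_s$. Its leading term is $\eta q_s$ by the definition of $\mu$, and the remainder is $O(\eta\delta^2)$. Comparing with the Taylor expansion of a time-$\eta$ map gives Equation 6.

Finally, $\alpha_3(0)=0$ because $\Phi(0,0,h)=0$. Applying the same expansion to one learner under linear feedback and comparing with Equation 2 identifies $\alpha_1(0)$ and $\alpha_3'(0)$. ∎

At $z=0$ and $\rho=a=b=0$, we have $\delta\,\partial_sD_s=-(\kappa\eta\Omega^2+\nu\tau w_s)$, with $\Omega=1$ for $X,Y$ and $\Omega=\omega$ for $x,y$. By Equation 5,
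$$\partial_sD_s\le-\gamma\tag{7}$$
for all $s$, on a neighborhood that does not depend on $(\eta,\tau)$. Also $\operatorname{div}q=0$, since $q_s$ does not depend on $z_s$.

### A.2 The Energy Gain

Put $Z=(z_X,z_Y)$ and rescale $(z_x,z_y,a,b)=\sqrt\delta\,(\zeta_x,\zeta_y,\hat a,\hat b)$. By Equation 6, $D_x$ and $D_y$ vanish when $z_x=z_y=a=b=0$. The vector field in $(Z,\zeta)$ is therefore
$$F_0+\delta F_1+O(\delta^{3/2})$$
in $C^1$ on bounded sets. The $Z$-components of $F_1$ are polynomials in $\zeta$ of degree at most 2, and its $\zeta$-components have degree at most 3.

In Game I, the field $F_0$ is
$$\dot z_X=Y-\rho,\quad \dot z_Y=\rho-X,\quad \dot\zeta_x=\omega P(Q\zeta_y-\hat b),\quad \dot\zeta_y=-\omega Q(P\zeta_x-\hat a).$$
In Game II, it is
$$\dot z_X=Y,\quad \dot z_Y=-W'(z_X),\quad \dot\zeta_x=\omega\zeta_y,\quad \dot\zeta_y=-\omega\zeta_x-\hat a(X-\rho),$$
where $W'(z_X)=(X-\rho)/(1+\lambda X)$.

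In both cases $Z$ follows a planar Hamiltonian flow around a nondegenerate center. Let $H$ be its Hamiltonian, normalized to vanish at the center, and let $T(E)$ be the period of the orbit $H=E$. The uniform policy has energy $E_0=H(0)$, which is of order $\rho^2$.

The homogeneous equation for $\zeta$ is a rotation, which makes
$$k(E)=\omega T(E)/2\pi$$
turns per period. For Game I this uses $\oint PQ\,dt=T$, which holds because $X-\rho$, $Y-\rho$ and their product are time derivatives. If $k\notin\mathbb Z$, there is a unique periodic response $\zeta^\circ(Z)$. The field $F_0$ then conserves both $E=H(Z)$ and $I=\frac12|\zeta-\zeta^\circ(Z)|^2$.

The derivative of $H$ along $F_1$ is $B+\nabla H\cdot(D_X,D_Y)$. From here on, $D$ is evaluated at $z_x=z_y=a=b=0$. The first term is
$$B=\begin{cases}\omega(P-1)\zeta_x(Q\zeta_y-\hat b)-\omega(Q-1)\zeta_y(P\zeta_x-\hat a)&\text{in Game I},\\ W'(z_X)\,(\hat a-\hat bY)\,\zeta_y&\text{in Game II}.\end{cases}$$
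Define the energy gain by $\Pi(E)=\oint B(Z,\zeta^\circ(Z))\,dt$. It is a quadratic form in $(\hat a,\hat b)$.

**Lemma 2.** *In either game, for every $m\in\mathbb R$ and every small enough $\rho>0$, there are $\omega=2+O(\rho^2)$ and $(\hat a,\hat b)$ such that*
$$0<|k(E_0)-2|<\tfrac14,\qquad \Pi(E_0)>0,\qquad \Pi'(E_0)=0.$$
*Moreover, a function $R$ has nonzero mean on the periodic orbit of energy $E_0$. In Game I, $R$ is $P\zeta_x-\hat a$ or $Q\zeta_y-\hat b$. In Game II, $R=X-\rho$.*

Lemma 2 is proved in Appendix B.

### A.3 The Trapping Region

Fix $\rho$ and $\omega$ as in Lemma 2, with $\rho$ so small that Lemma 1 and Equation 7 apply on $\{H\le2E_0\}$.

**Balancing gain and loss.** By the divergence theorem, the energy lost per period to $D$ is
$$\Gamma(E)=-\iint_{H\le E}(\partial_XD_X+\partial_YD_Y)\,dZ.$$
Equation 7 gives $\Gamma'\ge2\gamma T$. Rescale $(\hat a,\hat b)$ so that $\Pi(E_0)=\Gamma(E_0)$. The scale factor depends on $(\eta,\tau)/\delta$, but it stays between two positive constants. All the estimates below are uniform in it.

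Choose $\varepsilon\in(0,E_0/2)$ such that three properties hold for $|E-E_0|\le\varepsilon$: $|\Pi'|\le\gamma T$, $0<|k-2|<\frac14$, and the mean of $R$ is bounded away from zero.

**The averaged dynamics.** Let $\mathcal E$ and $\mathcal I$ be the derivatives of $E$ and $I$ along $F_1$, averaged over time on the $Z$-orbit and over the angle of $\zeta-\zeta^\circ$.

The part of $B$ that is quadratic in $\zeta$ is a multiple of $\zeta_x\zeta_y$. The mean of $B$ on a circle therefore equals its value at the center, and
$$T\mathcal E=\Pi(E)-\Gamma(E).\tag{8}$$
This function vanishes at $E_0$ and has derivative at most $-\gamma T$.

In the coordinates given by $E$, $I$ and the two angles, volume has density proportional to $T(E)$. Since $\operatorname{div}q=0$, we have $\operatorname{div}F_1=\operatorname{div}D$. Averaging this identity over the angles gives
$$\partial_E(T\mathcal E)+\partial_I(T\mathcal I)=\oint\operatorname{div}D\,dt.$$
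Now use Equation 8 and the fact that $\mathcal I=0$ at $I=0$:
$$T\mathcal I=I\Big[\oint(\partial_xD_x+\partial_yD_y)\,dt-\Pi'(E)\Big]\le-\gamma TI.\tag{9}$$

**From averages to iterates.** Let $G(Z,\zeta)$ be smooth and polynomial in $\zeta$ of degree at most 4, with average $\bar G(E,I)$. We claim that $G-\bar G$ is the derivative along $F_0$ of a smooth function $\chi_G$.

To see this, regard $\zeta-\zeta^\circ$ as a complex number $v$ and expand $G$ in monomials $v^j\bar v^l$. Each coefficient of $\chi_G$ must solve a scalar linear equation along the closed $Z$-orbit. For $j\ne l$, it has a unique periodic solution because $(j-l)k\notin\mathbb Z$. For $j=l$, it has a periodic solution because the mean has been removed. This proves the claim.

The derivatives of $E$ and $I$ along $F_1$ are functions of this kind. Subtracting $\delta\chi_G$ gives $\tilde E=E+O(\delta)$ and $\tilde I=I+O(\delta)$. By Lemma 1, their increments satisfy
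$$\begin{aligned}\tilde E_{t+1}-\tilde E_t&=\eta\delta\,[\mathcal E+O(\sqrt\delta)]+O(\sqrt\delta\,\varrho^t),\\ \tilde I_{t+1}-\tilde I_t&=\eta\delta\,[\mathcal I+O(\sqrt\delta)]+O(\sqrt\delta\,\varrho^t).\end{aligned}$$

Initially $E=E_0+O(\delta)$ and $\zeta=O(\sqrt\delta)$, so $I\le I_0$ for some constant $I_0$. Consider the region
$$|E-E_0|\le\varepsilon,\qquad I\le I_0+2.$$
For small $\delta$, Equation 8 shows that the first bracket points toward $E_0$ whenever $|\tilde E-E_0|\ge\varepsilon/2$. Equation 9 shows that the second bracket is negative whenever $\tilde I\ge I_0+1$. These thresholds can thus be exceeded only by one step plus the total transient error, which is $O(\sqrt\delta)$. By induction, the iterates never leave the region.

**Exploitability.** We have $H(Z_t)\ge E_0/2$ for all $t$. Hence $(X_t,Y_t)$ stays a constant distance from its equilibrium value, and $\epsilon(\pi_t)\ge c$.

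For the average policy, apply the claim to $G=R$ and sum the increments of $\chi_R$. The long-run average of $R-\bar R$ along the iterates is $O(\delta)$. Since $R$ is affine in $\zeta$, the function $\bar R$ is its mean on the periodic orbit. This has a fixed sign and is bounded away from zero.

In Game II, $R$ is the deviation of a sequence-form coordinate from equilibrium. In Game I, that deviation is $\sqrt\delta\,R+O(\delta^{3/2})$. Both bounds on $\epsilon(\bar\pi_T)$ follow. ∎

**Two extensions.** Including the entropies of later decisions in the returns adds a term $\tau e_s$ to $q_s$. This term does not depend on $z_s$, and $e_x=e_y=0$ when $b=0$. Equation 7 and the form of $F_0+\delta F_1$ are preserved, so the proof still applies.

In Game I, suppose that $x$ and $y$ use the step size $K\eta$ for a fixed $K\ge1$. Replace $\omega$ by $\omega/K$ in Equation 3. Then $F_0$ is unchanged, $B$ is divided by $K$, and Equation 7 still holds. The theorem follows with constants depending on $K$.

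## B Proof for Lemma 2

We use the usual small-amplitude expansion at a nondegenerate planar center. The orbit depends smoothly on $\rho$ and on a signed amplitude $r$. Its term of order $r^j$ is a trigonometric polynomial of degree at most $j$, so the $n$th Fourier coefficient of any smooth function along it is $O(r^n)$. Orbit averages are even in the signed square root of $E$, and hence smooth in $E$.

In both games we choose $\omega$ so that
$$k(E_0)=2+\Delta E_0,\qquad\Delta\ne0.$$
We write $S$ for the limit of $k'(E_0)$ as $\rho\to0$.

### B.1 Game II

Start the orbit where $Y=0$, so that $X$ is even in time and $Y$ is odd. With $\Omega=2\pi/T$, expand $X-\rho=\sum_nX_n\cos n\Omega t$ and $W(z_X)=\sum_nW_n\cos n\Omega t$. The periodic response is
$$\zeta^\circ_y=\hat a\sum_{n\ge1}\frac{n\Omega X_n}{\omega^2-n^2\Omega^2}\sin n\Omega t.$$
By parity, $\oint W'\zeta_y^\circ\,dt=0$. Since $W'Y=\dot W$, it follows that
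$$\Pi=\hat a\hat b\,\frac T2\sum_{n\ge1}\frac{n^2X_nW_n}{k^2-n^2}.$$

At $\rho=0$,
$$H=\tfrac12(z_X^2+z_Y^2)-\tfrac\lambda3z_X^3+\tfrac{m+\lambda^2}4z_X^4+\tfrac m4z_Y^4+O(|Z|^5).$$
To leading order, $X_2=-\lambda E/3$ and $W_2=E/2$. The standard frequency correction for an anharmonic oscillator is
$$\Omega=1+2E\big[\tfrac38(2m+\lambda^2)-\tfrac5{12}\lambda^2\big]+O(E^2).$$
Thus $S=\lambda^2/6-3m$. Choose $\lambda\in\{1/8,1/16\}$ so that $S\ne0$.

Since $W_1=O(r^3)$, every term of the series for $\Pi$ is $O(E^2)$. For $\hat a\hat b=1$, we obtain
$$\Pi=E^2\Big[\frac{C_1}{k-2}+C_0\Big],$$
where $C_0$ and $C_1$ are smooth in $(E,\rho,k)$ near $(0,0,2)$, and $C_1$ equals $-\pi/6$ at that point. As $\rho\to0$, locally uniformly in $\Delta\ne0$,
$$\frac{\Pi(E_0)}{E_0}\to-\frac{\pi}{6\Delta},\qquad \Pi'(E_0)\to-\frac{\pi(2\Delta-S)}{6\Delta^2}.$$

The second limit changes sign at $\Delta=S/2$. The intermediate value theorem gives $\Pi'(E_0)=0\ne\Pi(E_0)$ for some nearby $\Delta$. We choose the sign of $\hat a\hat b$ to make $\Pi(E_0)$ positive.

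Finally, $X-\rho=(1+\lambda\rho)W'+\lambda(X-\rho)W'$. The first term has mean zero, and the second has positive mean.

### B.2 Game I

Exchanging the players and reversing time preserves $F_0$ and exchanges $\hat a$ with $\hat b$. The gain for $(\hat a,\hat b)=(0,1)$ is therefore minus the gain for $(1,0)$. It suffices to take $(1,0)$ and obtain $\Pi'(E_0)=0\ne\Pi(E_0)$, with a nonzero mean of $P\zeta_x^\circ-1$.

**An exact formula.** Let $U=1/P$ and $V=1/Q$. Introduce the angles $\psi=2\pi t/T$ and $\sigma=\int_0^\psi PQ\,d\psi$, starting where $X=Y>\rho$. Subscripts $\sigma$ denote derivatives, and $\langle\cdot\rangle$ is the mean over $\sigma$.

The periodic response satisfies $(\zeta_x)_\sigma=k\zeta_y$ and $(\zeta_y)_\sigma=-k(\zeta_x-U)$. Also $B=(1-U)\zeta_x\dot\zeta_x+(1-V)\zeta_y\dot\zeta_y$, so
$$\Pi=\tfrac12\oint(\zeta_x^2\,dU+\zeta_y^2\,dV).$$
Put $v=(\zeta_x)_\sigma$ and substitute $U=\zeta_x+v_\sigma/k^2$. Integrating by parts twice gives
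$$\Pi=\frac{\pi}{k^2}\,\mathcal P,\qquad \mathcal P=\langle v^2(v+V_\sigma)\rangle.\tag{10}$$

The Fourier coefficients of $U$ in $\sigma$ are
$$U_n=\frac1{2\pi}\int_0^{2\pi}Q\,e^{-in\sigma}\,d\psi.\tag{11}$$
The symmetry $P(\psi)=Q(-\psi)$ gives $V_n=\bar U_n$. Hence $v$ and $V_\sigma$ have the coefficients $inG_nU_n$ and $in\bar U_n$, where
$$G_n=\frac{k^2}{k^2-n^2}.$$

**The term of order $r^4$ vanishes.** Normalize $r$ so that the first harmonic of $Q$ is $r(\cos\psi-\sin\psi)+O(r^3)$. Write $P-1=p+\beta p^2+O(p^3)$, where $p$ is a rescaled deviation of $z_X$ from the center and $\beta$ depends on $\rho$. Solving the equations for $Z$ to second order, the coefficient of $e^{2i\psi}$ in $Q$ is $\frac\beta3(1+2i)r^2$. Equation 11 gives
$$U_1=\tfrac{-1+i}2\,r+O(r^3),\qquad U_2=\big(1-\tfrac{2\beta}3\big)\big(\tfrac12-i\big)r^2+O(r^4).$$

The harmonics 1 and 2 together contribute
$$-4\operatorname{Im}\big\{G_1^2U_1^2(3G_2\bar U_2+U_2)+2G_1G_2|U_1|^2\bar U_2\big\}$$
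to $\mathcal P$, and all other contributions are $O(r^6)$. The coefficient of $r^4$ is thus $(1-\frac{2\beta}3)\,G_1[G_1(3G_2+1)-4G_2]$. The bracket vanishes for every $k$.

The quantity $\mathcal P$ is a polynomial in $G_2$ whose coefficients are smooth near $k=2$. It has no cubic term, because the cube of a pure harmonic has mean zero. Its quadratic coefficient is $O(r^8)$. Therefore
$$\mathcal P=G_2^2E^4C_2+G_2E^3C_1+E^3C_0,\tag{12}$$
with each $C_j$ smooth in $(E,\rho,k)$ near $(0,0,2)$. Let $c_j$ be its value at that point.

**The constants $c_1$ and $c_2$.** At $\rho=0$, the orbit has only odd harmonics in $\psi$. The equations $\dot z_X=\varphi(z_Y)$ and $\dot z_Y=-\varphi(z_X)$ give $E=r^2+O(r^4)$ and $2\pi/T=1+\frac32mE+O(E^2)$. Thus $S=-3m$. They also give
$$\begin{aligned}Q&=1+2\operatorname{Re}\Big[\tfrac{1+i}2\,r\,e^{i\psi}+\tfrac{3m}{16}(-1+i)\,r^3e^{3i\psi}\Big]+O(r^5),\\ \sigma&=\psi+2r\sin\psi+\big(\tfrac12r^2-\tfrac{3m}8r^4\big)\sin2\psi-\tfrac m4r^3\sin3\psi+O(r^5).\end{aligned}$$

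Expanding Equation 11 through order $r^4$ yields
$$\begin{aligned}U_1&=\tfrac{-1+i}2\,r-\tfrac{1+5i}8\,r^3,\\ U_2&=\big(\tfrac12-i\big)r^2+\Big[\tfrac{2+5i}3+\tfrac{m(5+2i)}8\Big]r^4,\\ U_3&=\Big[\tfrac{3(-1+5i)}8+\tfrac{3m(1+i)}{16}\Big]r^3,\\ \operatorname{Im}U_4&=-\tfrac{20+3m}6\,r^4.\end{aligned}$$

At $k=2$ we have $G_1=\frac43$, $G_3=-\frac45$ and $G_4=-\frac13$. The coefficient of $G_2^2$ in Equation 10 is $16\operatorname{Re}[(2iU_2)^2]\operatorname{Im}U_4$. Since $2iU_2=(2+i)r^2+O(r^4)$,
$$c_2=-8(20+3m).$$

Up to $O(r^8)$, the coefficient of $G_2$ is $2\operatorname{Re}[\,\overline{2iU_2}\,(N_1+N_2)]$. Here, through order $r^4$,
$$\begin{aligned}N_1&=-\tfrac83\big(2U_1^2+|U_1|^2\big)=-\tfrac83U_2+\Big[-\tfrac89(1-2i)+\tfrac m3(5+2i)\Big]r^4,\\ N_2&=-\tfrac{24}5U_3(4\bar U_1+U_1)+8\bar U_1\bar U_3=\Big[-24+\tfrac{144}5i+\tfrac m5(-3+18i)\Big]r^4.\end{aligned}$$
The real multiples of $U_2$ and of $1-2i$ contribute nothing at order $r^6$. The remaining terms give
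$$c_1=-\tfrac{64}5(3-m).$$

**A critical point with nonzero value.** As $\rho\to0$, we have $E_0G_2\to1/\Delta$ and $E_0^2\,dG_2/dE\to-S/\Delta^2$. By Equations 10 and 12, locally uniformly in $\Delta\neq0$,
$$\frac{\Pi(E_0)}{E_0^2}\to\frac\pi4\cdot\frac{c_2+c_1\Delta}{\Delta^2},\qquad \frac{\Pi'(E_0)}{E_0}\to\frac\pi4\cdot\frac{3c_1\Delta^2+(4c_2-c_1S)\Delta-2c_2S}{\Delta^3}.$$
By the intermediate value theorem, it suffices to find a simple root $\Delta\ne0$ of the last numerator with $c_2+c_1\Delta\ne0$.

At most one of $S$, $c_1$ and $c_2$ vanishes. In those three cases, take $\Delta=-4c_2/(3c_1)$, $\Delta=S/2$ and $\Delta=S/3$, respectively.

Otherwise, put $\Delta=(c_2/c_1)d$. The equation becomes
$$3d^2+(4-J)d-2J=0,\qquad J=\frac{c_1S}{c_2}=\frac{24m(m-3)}{5(20+3m)}\ne0.$$
If $20+3m>0$, then $J>-1$, because $24m^2-57m+100>0$. If $20+3m<0$, then $J<-15$, because $24m^2+153m+1500>0$.

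In both ranges the discriminant $J^2+16J+16$ is positive. The forbidden roots $d=0$ and $d=-1$ would require $J=0$ and $J=-1$, respectively. A suitable root therefore exists for every $m$.

**The mean of $R$.** We have $P\zeta_x^\circ-1=-V\dot\zeta_y^\circ/\omega$. Integration by parts and Parseval's identity give
$$\oint(P\zeta_x^\circ-1)\,dt=\frac{4\pi}{\omega k}\sum_{n\ge1}n^2G_n\operatorname{Re}(U_n^2).$$
The term $n=2$ of the sum equals $(-3/\Delta+o(1))E_0$. The other terms total $O(E_0^2)$, because $\operatorname{Re}(U_1^2)=O(r^4)$. The mean is thus nonzero for small $\rho$. ∎

## C Proof for Proposition 1

Let $X_t$ be the vector of all policy variables, and let $\operatorname{clip}$ be the projection onto the cube. Optimistic gradient is
$$\hat X_{t+1}=\operatorname{clip}(\hat X_t+\eta q(X_t)),\qquad X_{t+1}=\operatorname{clip}(\hat X_{t+1}+\eta q(X_t)).$$
In the interior, this is the rule of Section 5 with $\theta=X-\hat X$.

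*Proof.* For the counterfactual signal, the decomposition underlying CFR reads
$$u_p(\pi'_p,\pi_{-p})-u_p(\pi)=\sum_{s\text{ of player }p}f^{\pi'}_p(s)\,(X'_s-X_s)\,q_s(\pi).\tag{13}$$
Take $\pi'=\pi^*$ and add over both players. This gives $\langle q(X),X^*-X\rangle\ge0$ for every $X$, in the inner product of the proposition. The map $\operatorname{clip}$ is also the projection for this inner product.

Put $\alpha_t=\|X_t-\hat X_t\|$ and $\beta_t=\|\hat X_{t+1}-X_t\|$. The two projection inequalities and the Lipschitz bound give
$$\|\hat X_{t+1}-X^*\|^2\le\|\hat X_t-X^*\|^2-\alpha_t^2-\beta_t^2+2\eta L(\alpha_t+\beta_{t-1})\beta_t.$$
For $\eta L\le\frac14$, summation shows that $\alpha_t,\beta_t\to0$.

Every limit point of $X_t$ therefore satisfies $X=\operatorname{clip}(X+\eta q(X))$. At such a point, $(X'_s-X_s)q_s\le0$ for all $s$ and all $X'_s\in[-1,1]$. By Equation 13, the point is a NE. Continuity of the exploitability completes the proof. ∎
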